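# Transformers need the right prescription! Optimal separators against representational collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far separator tokens can delay *representational collapse*, the merging of the last-token representations of long, nearly identical prompts. The known remedy for a run of ones is a comma after every third digit. We ask where the commas should go, and how many are needed. For Transformers with rotary positional encodings (RoPE), the answer is governed by a recurrence function $\rho(N)$ of the frequencies. It is typically $N^{-1/(r+1)+o(1)}$, where $r$ is the number of rationally independent frequencies. We prove that with $O(N^\gamma)$ separators, however they are placed, two runs of length about $N$ have representations within $O(N^{\gamma-1}\rho(N))$ of each other, at any fixed depth and width. We then give a comma pattern that attains this bound up to a constant factor whenever the bound is much larger than $(\log N)/N$. The pattern works for almost every choice of weights in a model of sufficient size, and for $\gamma<1$ it does not depend on the weights. For the Gemma 7B architecture, periodic commas leave a gap of at most $N^{-1+o(1)}$, while optimal commas give a gap between $N^{-1/32}$ and $N^{-1/33}$.

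## 1 Introduction

Decoder-only Transformers [15] predict the next token from one vector, the final representation of the last token. When two prompts produce nearly the same vector, a model running at low precision cannot reliably answer them differently. Barbero et al. [1] named this *representational collapse*. They showed that repeating the last token of a long prompt causes it, provided that positional information decays with distance, and they connected it to failures of counting and copying.

They also proposed a remedy that needs no retraining. In Gemma 7B, a comma after every third digit kept runs of ones of neighbouring lengths apart [1, Figure 5]. This turns the layout of the prompt into a design problem. **Given a frozen model and a budget of separators, which placement keeps the counts furthest apart, and how far apart is that?**

In this work, we solve the problem for RoPE up to constant factors, for all but the smallest budgets. Regular spacing turns out to be asymptotically far from optimal. The density of the commas should instead oscillate at the model's own rotary frequencies. Their contributions then add up coherently, and they write a sinusoidal *absolute* positional encoding into the residual stream of almost every model.

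Our contributions are the following:

- **A limit on all separators.** We bound the distance that any placement of $O(N^\gamma)$ separators can maintain, for all weights (Section 4).
- **An optimal placement.** We give an explicit random comma pattern that meets the bound for almost all weights (Section 5). This is the main result.
- **Consequences for counting.** For standard RoPE, optimal commas divide the number of bits needed to tell counts apart by at least $r-o(1)$, compared with periodic commas. For Gemma 7B, $r=32$ (Section 6).

## 2 Background

We consider Pre-LN Transformers with a finite vocabulary, width $d$, and $L$ layers of $H$ heads. The state $v_n^{(0)}$ is the embedding of the token $x_n$. Omitting layer and head indices, and marking the next layer by $+$, a layer computes

$$
z_n=v_n+\sum_{\text{heads}}\sum_{j\le n}\alpha_{nj}\,w(v_j),\qquad
\alpha_{nj}\propto\exp\big\langle R_{n\vartheta}\,q(v_n),\,R_{j\vartheta}\,k(v_j)\big\rangle,\qquad
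v_n^+=F(z_n).
$$

Here $q=W_Q\circ\mathrm{norm}$ and $k=W_K\circ\mathrm{norm}$ take values in $\mathbb R^{2m}$, $w=W_OW_V\circ\mathrm{norm}$ takes values in $\mathbb R^d$, and $F(z)=z+\psi(\mathrm{norm}(z))$. The output is $y_n=\mathrm{norm}(v_n^{(L)})$. Each norm is an RMSNorm, that is, $v/\sqrt{\|v\|^2/d+\epsilon_0}$ with $\epsilon_0>0$, followed by a learned gain. The MLP $\psi$ may be gated and has a real-analytic activation such as GELU or SiLU. The weights stay fixed as the length grows.

At position $n$, RoPE [12] rotates $m$ coordinate planes by the angles $n\theta_1,\dots,n\theta_m$. We assume that the subgroup of $\mathbb T=\mathbb R/2\pi\mathbb Z$ generated by the $\theta_i$ is torsion-free. This holds for standard RoPE (Lemma 6.1). Let $r$ be its rank, and fix a basis $\vartheta=(\vartheta_1,\dots,\vartheta_r)$. Then $\theta=A\vartheta$ for an integer matrix $A$ with an integer left inverse.

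For $g\in\mathbb T^r$, the matrix $R_g$ rotates the planes by the angles $Ag$. We write $|g|$ for the largest distance from a coordinate of $g$ to $0\in\mathbb T$. A model without positional encoding has $r=0$.

**Templates.** A way of formatting runs of ones is a *template*: an infinite token sequence in which the token `1` fills at least a fixed positive fraction of every large interval $[N,2N]$. To present a given count, we cut the template after the corresponding one. All other tokens, including an initial instruction, are *separators*. The template has *budget* $\gamma\in(0,1]$ if its first $n$ tokens contain $O(n^\gamma)$ separators. We measure collapse by

$$
\mathrm{gap}(N)=\min\big\{\|y_{n'}-y_n\| : N\le n<n'\le 2N,\ x_n=x_{n'}=\texttt{1}\big\}.
$$

**Existing theory on collapse.** The small influence of a single token under softmax attention goes back to Hahn [5]. Pasten et al. [10] prove that decoders are continuous in relative Hamming distance. Yona et al. [18] and Hu et al. [6] prove convergence along repeated tokens and repeated blocks, and Xiang [17] shows that a fixed prompt is forgotten at the rate $O((\log n)^{L-1}/n)$.

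In the other direction, Nikolaou et al. [9] prove that almost every Transformer is injective on prompts, and margins on finite prompt sets are studied in [19]. We borrow the analyticity argument of [9], which by itself gives no rate. To our knowledge, no earlier work determines how the best achievable margin scales with length for generic weights.

**Remedies.** Separators help empirically on long numerical inputs [1, 13]. Guo et al. [4] and Wen et al. [16] obtain provable copying under repetition by changing the positional mechanism and constructing the weights. We change only the prompt. Recording a large number in several phases is an old idea, found in sinusoidal encodings [15], in grid-cell codes [3] and in [4].

**The arithmetic of RoPE.** RoPE need not decay with distance [2], and Barbero et al. [1, Appendix C.4] leave its treatment open. The closest work in technique is Lee's [7], on how well short words test a rotary decoder. Lee observes that states are Lipschitz in the rotary phase and that time acts as one more coordinate. He also computes the rank of the standard frequencies, and selects letters by phase to build hard inputs for specially constructed decoders. We use these ideas too. The separator problem, the dependence on the budget, and the matching bound for almost all deep models are new.

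## 3 Motivating Examples

Two calculations with a single head show the mechanism. They are not used in the proofs. Take one frequency $\theta=1$, and let all queries and keys equal $(1,0)$. Let the value of token $j$ be $\xi_j=1$ for a comma and $\xi_j=0$ for a one. The head outputs

$$
a_n=\frac{\sum_{j\le n}\xi_j\,e^{\cos(n-j)}}{\sum_{j\le n}e^{\cos(n-j)}}.
$$

### 3.1 Periodic commas

In `111,111,111,…` the commas sit at the multiples of $4$. These are equidistributed modulo $2\pi$, so the commas meet all rotary phases equally often and $a_n\to1/4$. In the limit, the head cannot tell one length from another.

### 3.2 Resonant commas

Now make position $j$ a comma with probability $(1+\cos j)/4$. A quarter of the tokens are still commas, but almost surely

$$
a_n=\tfrac14\Big(1+\tfrac{I_1(1)}{I_0(1)}\cos n\Big)+o(1),
$$

where the ratio of Bessel functions is about $0.45$. The head has become a clock whose amplitude does not decay.

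A clock eventually repeats itself. Since $|710-226\pi|<10^{-4}$, the lengths $n$ and $n+710$ remain very close. The next section shows that such near-returns limit every template.

## 4 The Limits of Separators

Adding $h$ tokens to a prompt of length $n$ turns the query by $h\vartheta$ and adds a fraction $h/n$ of new keys. We therefore define

$$
D(n,n')=|(n'-n)\vartheta|+\frac{n'-n}{n},\qquad
\rho(N)=\min_{h\ge1}\Big(|h\vartheta|+\frac hN\Big).
$$

For every integer $Q\ge1$, Dirichlet's theorem gives $1\le h\le Q^r$ with $|h\vartheta|\le2\pi/Q$. Taking $Q=\lceil N^{1/(r+1)}\rceil$ yields

$$
\rho(N)=O\big(N^{-1/(r+1)}\big).\tag{1}
$$

Our first result is stated formally in the Appendix (Theorem A.3).

**Theorem 4.1 (Collapse under every template – informal).** *For every Transformer and every template of budget $\gamma$, we have $\mathrm{gap}(N)=O(N^{\gamma-1}\rho(N))$.*

No decay of the positional encoding is assumed. Depth, width and the number of separator types affect only the constant. Without positional encoding $\rho(N)=1/N$, so no template does better than $1/N$.

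With RoPE the bound is much larger, but regular spacing cannot exploit this. Lengthening a periodic prompt by one period is the same as inserting one period at its start, and the start is forgotten. The following baseline is thus an instance of Xiang's estimate [17] (see Proposition A.4).

**Proposition 4.2 (Informal).** *Every eventually periodic template has $\mathrm{gap}(N)=O((\log N)^{L-1}/N)$.*

This does not conflict with the measurements in [1], which compare neighbouring lengths. The pairs that collapse here are a full period apart.

## 5 Resonant Separators

Fix $\gamma\in(0,1]$ and $\delta\in(0,1/4]$. The *resonant template* makes position $j$ a comma independently with probability

$$
p_j=\delta\,j^{\gamma-1}\left(1+\frac1{r+1}\Big[\sum_{s=1}^r\cos(j\vartheta_s)+\cos(2j\vartheta_1+\log j)\Big]\right),\tag{2}
$$

and a one otherwise. Any fixed instruction may overwrite its first tokens. The first $r$ cosines record the rotary phases. The last drifts slowly against the first, which separates lengths whose phases nearly agree.

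We assume that

$$
N^{\gamma}\rho(N)/\log N\to\infty.\tag{3}
$$

Equivalently, the bound of Theorem 4.1 is much larger than $(\log N)/N$. This forces $r\ge1$. For standard RoPE it holds for every $\gamma>1/r$.

We first compute what an arbitrary deep model does with this template (Proposition A.7). Define the clock

$$
\chi(n)=\big(1,\ e^{\mathrm in\vartheta_1},\dots,e^{\mathrm in\vartheta_r},\ e^{\mathrm i(2n\vartheta_1+\log n)}\big)\in\mathbb R\times\mathbb C^{r+1}.
$$

**Proposition 5.1 (Linear response – informal).** *There are a vector $\bar y$ and an explicit real-linear map $T$, both determined by the model and $\gamma$, such that at the positions of ones*

$$
y_n=\bar y+\delta n^{\gamma-1}\,T\chi(n)+\text{remainder}.
$$

*The remainder is small compared with $\delta n^{\gamma-1}$, and its increments are small compared with $\delta n^{\gamma-1}D(n,n')$.*

The control of increments is the essential point. The nonlinear remainder can be far larger than the gap we wish to prove, so a bound on its size would not suffice.

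The map $T$ is a sum over paths through the layers, a frequency-domain counterpart of the over-squashing bound in [1, Theorem 5.1]. It almost never loses information (Lemma A.8).

**Lemma 5.2 (Informal).** *If $d\ge2r+5$ and $LH\ge2r+3$, then $T$ is injective for all weights outside a closed set of measure zero.*

Together these give the main result, stated in full as Theorem A.9.

**Theorem 5.3 (Resonant commas are optimal – informal).** *Assume (3), $d\ge2r+5$ and $LH\ge2r+3$. With probability one, the resonant template satisfies*

$$
\mathrm{gap}(N)=\Theta\big(N^{\gamma-1}\rho(N)\big)
$$

*for almost every choice of weights. For $\gamma<1$, one draw of the template serves all these models at once. For $\gamma=1$, the density $\delta$ must be below a threshold that depends on the model.*

Some condition on the width is necessary, because a volume argument always gives $\mathrm{gap}(N)=O(N^{-1/d})$.

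**Repeating the last token.** For $\gamma=1$, we prove that $\|y_{n'}-y_n\|\ge cD(n,n')$ for all large positions $n<n'\le2n$ of ones. In particular, whenever the template repeats a one, the representation moves by at least $c|\vartheta|$, however long the prompt is. So the conclusion of the collapse theorem of [1] fails for almost every RoPE Transformer of sufficient size, and its decay assumption cannot be dropped.

## 6 Counting

Suppose that $y_n$ is known up to an error $\varepsilon$. The counts presented at lengths in $[N,2N]$ can all be told apart exactly when $\mathrm{gap}(N)>2\varepsilon$. So $\log_2(1/\mathrm{gap}(N))$ is, up to an additive constant, the number of bits of accuracy that counting requires. It remains to evaluate $\rho$ (Lemma A.10).

**Lemma 6.1 (Informal).** *For almost every $\vartheta$, we have $\rho(N)=N^{-1/(r+1)+o(1)}$. For standard RoPE with integer base $B$, the rank $r$ is the degree of $B^{1/m}$. If $r\ge2$, then $\rho(N)$ lies between constant multiples of $N^{-1/r}$ and $N^{-1/(r+1)}$.*

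Gemma 7B [14] has $d=3072$, $L=28$, $H=16$, $m=128$ and $B=10^4$. Hence $B^{1/m}=10^{1/32}$, which has degree $r=32$ by Eisenstein's criterion, and both size conditions hold. Substituting into the results above gives the following.

**Corollary 6.2.** *For the Gemma 7B architecture and almost all weights, up to constant factors:*

| Separators among $N$ tokens | $\mathrm{gap}(N)$ |
|---|---|
| Any periodic pattern | at most $N^{-1+o(1)}$ |
| $O(\sqrt N)$, optimally placed | between $N^{-1/2-1/32}$ and $N^{-1/2-1/33}$ |
| $O(N)$, optimally placed | between $N^{-1/32}$ and $N^{-1/33}$ |

Optimal commas therefore need at most $\frac1{32}\log_2N+O(1)$ bits, whereas periodic commas need at least $(1-o(1))\log_2N$. At accuracy $\varepsilon$, the attainable length grows from at most $\varepsilon^{-1-o(1)}$ to at least a constant times $\varepsilon^{-32}$.

## 7 Conclusion and Future Work

We determined how much separators can do against representational collapse under RoPE. The best gap is the density of the separators multiplied by the recurrence function of the frequencies, and commas in resonance with those frequencies attain it for almost every model.

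The results are asymptotic. They assume exact frequencies and global attention without length-dependent scaling. The constants may be very large for trained weights, and we report no experiments. A statement about almost all weights does not certify a particular checkpoint, although the injectivity of $T$ is an explicit condition on it. Separated representations make the count recoverable, but a trained model need not have learned to read it.

Two mathematical questions remain. One is the optimal gap for the very small budgets excluded by (3). The other is the exact exponent of $\rho$ for standard RoPE, which is a question about Diophantine approximation to $\pi$.

## A Proofs

Sections A.1, A.2 and A.3 contain the formal statements and proofs for Sections 4, 5 and 6.

Since norm is bounded, all states lie in a ball that depends only on the model. On this ball, $q$, $k$, $w$, $F$ and norm have bounded first and second derivatives. The logits are bounded, so $c/n\le\alpha_{nj}\le C/n$. The positive constants $c,C$ may change from line to line.

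A *window* is a pair of integers $n<n'\le2n$, and we abbreviate $D=D(n,n')$. Every window satisfies

$$
\rho(n)\le D\le\pi+1,\qquad n'-n\le nD.
$$

We compare each token $b$ with the state it would have after an infinite run of ones. Let $\bar v_b^{(0)}$ be its embedding, write $\bar v=\bar v_{\texttt 1}$, and set

$$
\bar v_b^{+}=F\Big(\bar v_b+\sum_{\text{heads}}w(\bar v)\Big).
$$

Write $\tilde v$ for the reference state of the comma. We abbreviate $\bar w=w(\bar v)$ and $\tilde w=w(\tilde v)$, and similarly for $q$ and $k$. Put $\bar z=\bar v+\sum_{\text{heads}}\bar w$ and $\bar y=\mathrm{norm}(\bar v^{(L)})$. Attention weights sum to one, so each head satisfies

$$
\sum_{j\le n}\alpha_{nj}w(v_j)=\bar w+\sum_{j\le n}\alpha_{nj}\big(w(v_j)-\bar w\big).\tag{4}
$$

### A.1 The Limits of Separators

We first show that few separators cause only a small deviation from the reference states.

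**Lemma A.1.** *Let $\mu>0$, and suppose that for all large $n$ the first $n$ tokens contain at most $\mu n^\gamma$ separators. Then, at every layer and for all large $n$,*

$$
\|v_n-\bar v_{x_n}\|\le C\mu n^{\gamma-1},\qquad\sum_{j\le n}\|v_j-\bar v\|\le C\mu n^\gamma,
$$

*where $C$ depends only on the model and $\gamma$.*

*Proof.* At a given layer, the first bound implies the second. Indeed,

$$
\|v_j-\bar v\|\le\|v_j-\bar v_{x_j}\|+C\,\mathbf 1[x_j\ne\texttt 1],
$$

we have $\sum_{j\le n}j^{\gamma-1}\le n^\gamma/\gamma$, and finitely many initial terms contribute $o(n^\gamma)$.

The first bound is trivial at layer $0$. By (4),

$$
\|v_n^+-\bar v^+_{x_n}\|\le C\|v_n-\bar v_{x_n}\|+\frac Cn\sum_{j\le n}\|v_j-\bar v\|,
$$

so the two bounds at one layer give the first bound at the next. ∎

Next we compare two positions. Let $\mathrm{dev}(j)=\sum_{\ell<L}\|v_j^{(\ell)}-\bar v^{(\ell)}\|$.

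**Lemma A.2.** *For every token sequence and every window with $x_n=x_{n'}$,*

$$
\|y_{n'}-y_n\|\le\frac Cn\Big(D\sum_{j\le n}\mathrm{dev}(j)+\sum_{n<j\le n'}\mathrm{dev}(j)\Big).
$$

*Proof.* Fix a layer and a head, and put $\Delta=\|v_{n'}-v_n\|$. For $j\le n$, the logits of the queries $n$ and $n'$ against key $j$ differ by at most $C(\Delta+D)$. Both softmax denominators are at least $cn$. They differ by at most $Cn(\Delta+D)$, since there are $n'-n\le nD$ new terms. Hence

$$
|\alpha_{n'j}-\alpha_{nj}|\le C(\Delta+D)/n\qquad(j\le n).
$$

By (4),

$$
\Delta^+\le C\Delta+\frac{C(\Delta+D)}n\sum_{j\le n}\mathrm{dev}(j)+\frac Cn\sum_{n<j\le n'}\mathrm{dev}(j).
$$

As $\mathrm{dev}(j)\le C$, the total coefficient of $\Delta$ is bounded. We have $\Delta=0$ at layer $0$, so the claim follows by induction and the Lipschitz bound on the final norm. ∎

**Theorem A.3 (Collapse under every template).** *For every Transformer and every template of budget $\gamma\in(0,1]$, there is $C$ such that $\mathrm{gap}(N)\le CN^{\gamma-1}\rho(N)$ for all large $N$.*

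*Proof.* Choose $\eta>0$ such that $[N,2N]$ contains at least $\eta N$ ones for all large $N$, and put $M=\lceil4/\eta\rceil$. Let $h$ attain the minimum defining $\rho(N)$. By (1), $h\le N\rho(N)=o(N)$.

Cut $[N,2N]$ into blocks of $Mh$ consecutive integers, discarding $o(N)$ positions at the end. Split each block into $h$ arithmetic progressions of length $M$ and difference $h$. There are at most $(N+1)/M$ progressions, so those containing at most one `1` account for at most $\eta(N+1)/4$ ones. For large $N$, at least $\eta N/(2M)$ progressions therefore contain two or more ones.

Select two ones $n<n'$ in each such progression. Every selected pair is a window with $D\le M\rho(N)$.

A position $j$ lies in $(n,n']$ for at most $h$ selected pairs, because these pairs must belong to its block. By averaging and Lemma A.1, some selected pair satisfies

$$
\sum_{n<j\le n'}\mathrm{dev}(j)\le\frac{2Mh}{\eta N}\sum_{j\le2N}\mathrm{dev}(j)\le C\rho(N)N^\gamma.
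$$

Lemma A.1 also gives $\sum_{j\le n}\mathrm{dev}(j)\le CN^\gamma$. Applying Lemma A.2 to this pair proves the theorem. ∎

For completeness, we include the periodic bound, which follows the recursion of [17].

**Proposition A.4.** *If a template satisfies $x_{j+P}=x_j$ for some $P\ge1$ and all large $j$, then $\|y_{n+P}-y_n\|=O((\log n)^{L-1}/n)$. In particular, $\mathrm{gap}(N)=O((\log N)^{L-1}/N)$.*

*Proof.* Put $\Delta_n=\|v_{n+P}-v_n\|$. Match key $j$ of query $n$ with key $j+P$ of query $n+P$. The relative positions agree, so matched terms in the numerator and denominator of a head differ by at most $C(\Delta_n+\Delta_j)$. There are $P$ unmatched terms. Hence

$$
\Delta_n^+\le C\Big(\Delta_n+\frac1n\sum_{j\le n}\Delta_j+\frac Pn\Big).
$$

At layer $0$, the sequence $\Delta$ has finite support. It is therefore $O(1/n)$ at layer $1$, and each further layer costs at most a factor $\log n$. ∎

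### A.2 Resonant Separators

We assume (3) throughout. Let $\xi_j$ be the indicator of a comma at position $j$. Put $\delta_n=\delta n^{\gamma-1}$ and $\delta_\infty=\lim\delta_n$. Thus $\delta_\infty=0$ if $\gamma<1$, and $\delta_\infty=\delta$ if $\gamma=1$.

All estimates are for large $n$, uniformly over the windows starting at $n$. The constants $c,C$, and those implicit in $O(\cdot)$, depend on the model and $\gamma$ but **not on $\delta$ or on the draw**. The meaning of "large" and the rates in $o(\cdot)$ may depend on everything. Integrals over $\mathbb T^r$ use the uniform probability measure.

The first lemma replaces sums over a window by integrals, with an error that is small relative to $D$.

**Lemma A.5.** *With probability one, the following hold for all continuous $f:\mathbb T^r\to\mathbb C$, uniformly over any compact set of such functions. For each fixed $\sigma\in\mathbb C$ with $0<\operatorname{Re}\sigma\le1$,*

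$$
\sum_{n<j\le n'}j^{\sigma-1}f(j\vartheta)=\frac{(n')^\sigma-n^\sigma}{\sigma}\int f+o\big(n^{\operatorname{Re}\sigma}D\big).\tag{5}
$$

*Moreover,*

$$
\sum_{n<j\le n'}(\xi_j-p_j)f(j\vartheta)=o(n^\gamma D).\tag{6}
$$

*Proof.* First take a character $f(g)=e^{\mathrm i\langle\nu,g\rangle}$ with $\nu\in\mathbb Z^r$. If $\nu\ne0$, then $\langle\nu,\vartheta\rangle\ne0$ in $\mathbb T$, so the partial sums of $f(j\vartheta)$ are bounded. Summation by parts bounds the left side of (5) by $C_{\nu,\sigma}n^{\operatorname{Re}\sigma-1}$. If $\nu=0$, comparison with an integral gives an error of the same order. Both errors are $o(n^{\operatorname{Re}\sigma}D)$, since $nD\ge n\rho(n)\to\infty$.

For (6), put $X=n^\gamma D$. The summands are independent, centred and bounded by $1$. Their total variance is at most

$$
\sum_{n<j\le n'}p_j\le2\delta_n(n'-n)\le2\delta X.
$$

For each $\eta>0$, Bernstein's inequality, applied to real and imaginary parts, bounds the probability that the sum exceeds $\eta X$ in modulus by $4e^{-c_\eta X}$. There are $n$ windows starting at $n$, and $X/\log n\to\infty$ uniformly by (3). These probabilities are therefore summable over all windows. By Borel–Cantelli, almost surely (6) holds for every character. In particular, $f=1$ gives

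$$
\sum_{n<j\le n'}\xi_j\le3n\delta_nD\qquad\text{for large }n.\tag{7}
$$

Divide the error in (5) by $n^{\operatorname{Re}\sigma}D$, and the sum in (6) by $n^\gamma D$. The results are linear functionals of $f$. Their norms are uniformly bounded, by $n'-n\le nD$ and (7). They tend to zero on trigonometric polynomials, which are dense. Hence they tend to zero uniformly on compact sets. ∎

The event in Lemma A.5 does not involve the weights. From now on we fix a draw in this event.

We need to track sequences together with their increments. Let $\lambda_n$ be either $1$ or $\delta_n$. For a sequence $u$ in a normed space, defined on an infinite set of positions, let $[u]_\lambda\in[0,\infty]$ be the least $a$ such that

$$
\|u_n\|\le(a+o(1))\lambda_n,\qquad\|u_{n'}-u_n\|\le(a+o(1))\lambda_nD
$$

at all positions and windows where $u$ is defined. This gives two seminorms, $[u]_1$ and $[u]_\delta$. We write $J_f$ for the Jacobian of $f$.

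**Lemma A.6.** *The following hold whenever the seminorms on the right are finite.*

*(a) We have $[u]_1\le\delta_\infty[u]_\delta$. For a product with one scalar factor, $[uu']_\delta\le2[u]_1[u']_\delta$.*

*(b) Let $f$ be smooth near a fixed compact convex set containing $v$ and all $v+u_n$. Then*

$$
[f(v+u)-f(v)]_\lambda\le C[u]_\lambda,\qquad[f(v+u)-f(v)-J_f(v)u]_\delta\le C\delta_\infty[u]_\delta^2.
$$

*(c) Let $U$ be a closed ball, $E_n\in C^1(U)$, and $u_n\in U$ with $[u]_1\le C$. Then $[E_n(u_n)]_\lambda\le C[E]_\lambda$.*

*(d) If $\|n'E_{n'}-nE_n\|\le(a+o(1))\,n\lambda_nD$ on all windows, then $[E]_\lambda\le Ca$.*

*Proof.* For (a), use $\delta_n\to\delta_\infty$ and

$$
u_{n'}u'_{n'}-u_nu'_n=u_{n'}(u'_{n'}-u'_n)+(u_{n'}-u_n)u'_n.
$$

The first bound in (b) is Lipschitz continuity. For the second, the Taylor remainder at $u$ has size at most $C\|u\|^2$ and derivative at most $C\|u\|$. Apply the mean value inequality, using $\delta_{n'}\le\delta_n$.

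For (c), write the increment as $(E_{n'}-E_n)(u_{n'})+\big(E_n(u_{n'})-E_n(u_n)\big)$.

For (d), telescope along $n_0=n$, $n_{i+1}=\lceil n_i/2\rceil$, down to $1$. Consecutive terms form windows, $D\le\pi+1$, and $n\lambda_n$ is a constant times a positive power of $n$. Summing the resulting geometric series gives $\|nE_n\|\le(Ca+o(1))n\lambda_n$. The bound on increments follows from

$$
n'(E_{n'}-E_n)=(n'E_{n'}-nE_n)-(n'-n)E_n
$$

and $n'-n\le nD$. ∎

**The response map.** Index the modes of the template by $s=0,\dots,r+1$, with the following data:

- $\nu_0=0$, the vectors $\nu_1,\dots,\nu_r$ are the standard basis of $\mathbb Z^r$, and $\nu_{r+1}=2\nu_1$.
- $\sigma_s=\gamma$ for $s\le r$, and $\sigma_{r+1}=\gamma+\mathrm i$.
- $b_0=1$, and $b_s=1/(r+1)$ for $s\ge1$.

Then

$$
\chi_s(n)=n^{\sigma_s-\gamma}e^{\mathrm i\langle\nu_s,n\vartheta\rangle},\qquad p_n=\delta_n\operatorname{Re}\sum_sb_s\chi_s(n),\qquad[\delta_n\chi_s(n)]_\delta\le C.
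$$

Define

$$
\kappa_s(q,k)=\int_{\mathbb T^r}e^{\langle q,R_gk\rangle}e^{\mathrm i\langle\nu_s,g\rangle}\,dg.
$$

Translating the variable of integration gives

$$
\kappa_s(R_gq,k)=e^{\mathrm i\langle\nu_s,g\rangle}\kappa_s(q,k).\tag{8}
$$

Starting from $t_s^{(0)}=0\in\mathbb C^d$, set

$$
t_s^+=J_F(\bar z)\left[t_s+\frac1{\sigma_s}\sum_{\text{heads}}\frac{G_s(\bar q)}{\kappa_0(\bar q,\bar k)}\right],\tag{9}
$$

where, for each head,

$$
G_s(u)=\kappa_s(u,\tilde k)(\tilde w-\bar w)+\kappa_s(u,\bar k)J_w(\bar v)t_s.
$$

The first term of $G_s$ reads the commas directly. The second reads what earlier layers wrote into the ones. Finally, for $\zeta\in\mathbb R\times\mathbb C^{r+1}\cong\mathbb R^{2r+3}$, define

$$
T\zeta=J_{\mathrm{norm}}(\bar v^{(L)})\operatorname{Re}\sum_sb_s\zeta_st_s^{(L)}.
$$

This map does not depend on $\delta$ or on the draw.

**Proposition A.7 (Linear response).** *For every Transformer, on the positions of ones,*

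$$
\big[y_n-\bar y-\delta_nT\chi(n)\big]_\delta\le C\delta_\infty.
$$

*Proof.* By (7) and Lemma A.6(d), $\sum_{j\le n}\xi_j=O(n\delta_n)$. Lemma A.1 therefore applies with $\mu=C\delta$. At every layer and for all large $j$, it gives

$$
v_j=\bar v+O(\delta_j)\ \text{ at ones},\qquad v_j=\tilde v+O(\delta_j)\ \text{ at commas}.\tag{10}
$$

Put $\Pi_n=\operatorname{Re}\sum_sb_s\chi_s(n)t_s$. We prove by induction on the layer that, on the positions of ones,

$$
[v_n-\bar v-\delta_n\Pi_n]_\delta\le C\delta_\infty.\tag{11}
$$

The sequence vanishes at layer $0$. Assume (11) at some layer. Then also $[v_n-\bar v]_\delta\le C$.

Fix a head. Let $U$ be a closed ball containing all rotated queries, and put $u_n=R_{n\vartheta}q(v_n)$. On the positions of ones, $[u]_1\le C$. By (4), the head outputs $\bar w+\Phi_n(u_n)/Z_n(u_n)$, where

$$
Z_n(u)=\frac1n\sum_{j\le n}e^{\langle u,R_{j\vartheta}k(v_j)\rangle},\qquad
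\Phi_n(u)=\frac1n\sum_{j\le n}e^{\langle u,R_{j\vartheta}k(v_j)\rangle}\big(w(v_j)-\bar w\big).
$$

These functions are defined for every $n$, and we estimate them in $C^1(U)$. For a fixed vector $k$, the functions $g\mapsto e^{\langle u,R_gk\rangle}$ with $u\in U$, together with their first derivatives in $u$, form a compact family. So Lemma A.5 applies in this norm.

*Step 1: the denominator.* By (10), the $j$-th term of $nZ_n$ is $e^{\langle u,R_{j\vartheta}\bar k\rangle}+O(\delta_j+\xi_j)$. Sum over a window, using (7) and (5) with $\sigma=1$:

$$
n'Z_{n'}-nZ_n=(n'-n)\,\kappa_0(\cdot,\bar k)+O(n\delta_nD)+o(nD).
$$

Lemma A.6(d) gives $[Z_n-\kappa_0(\cdot,\bar k)]_1\le C\delta_\infty$.

Now evaluate at $u_n$, using Lemma A.6(c). By (8), $\kappa_0(u_n,\bar k)=\kappa_0(q(v_n),\bar k)$. By Lemma A.6(a,b), replacing $q(v_n)$ with $\bar q$ costs at most $C\delta_\infty$ in $[\cdot]_1$. Both $Z_n(u_n)$ and $\kappa_0(\bar q,\bar k)$ lie in $[c,C]$, so Lemma A.6(b) yields

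$$
\left[\frac1{Z_n(u_n)}-\frac1{\kappa_0(\bar q,\bar k)}\right]_1\le C\delta_\infty.\tag{12}
$$

*Step 2: the numerator.* For large $j$, the $j$-th term of $n\Phi_n$ equals

$$
\xi_j\,e^{\langle u,R_{j\vartheta}\tilde k\rangle}(\tilde w-\bar w)+\delta_j\,e^{\langle u,R_{j\vartheta}\bar k\rangle}J_w(\bar v)\Pi_j,\tag{13}
$$

up to an error of norm at most $C\xi_j\delta_j+(C\delta_\infty+o(1))\delta_j$. At a comma this follows from (10), because the second term of (13) is $O(\delta_j)$. At a one it follows from (11) and Taylor expansion at $\bar v$, whose quadratic error is $O(\delta_j^2)$. By (7), the errors in a window sum to at most $(C\delta_\infty+o(1))n\delta_nD$.

Sum (13) over the window. By (6), we may replace $\xi_j$ with $p_j$ at a cost of $o(n\delta_nD)$. Expand $p_j$ and $\delta_j\Pi_j$ into their modes, and apply (5) with $\sigma=\sigma_s$ to each. The sum becomes

$$
\delta\operatorname{Re}\sum_sb_s\frac{(n')^{\sigma_s}-n^{\sigma_s}}{\sigma_s}\,G_s+o(n\delta_nD).
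$$

Lemma A.6(d) therefore gives

$$
\Big[\Phi_n-\delta\operatorname{Re}\sum_s\frac{b_s}{\sigma_s}n^{\sigma_s-1}G_s\Big]_\delta\le C\delta_\infty.
$$

Evaluate at $u_n$, using Lemma A.6(c). By (8),

$$
\delta n^{\sigma_s-1}G_s(u_n)=\delta_n\chi_s(n)\,G_s(q(v_n)).
$$

Lemma A.6(a,b) gives $[G_s(q(v_n))-G_s(\bar q)]_1\le C\delta_\infty$. The product rule in Lemma A.6(a) then yields

$$
\Big[\Phi_n(u_n)-\delta_n\operatorname{Re}\sum_s\frac{b_s}{\sigma_s}\chi_s(n)G_s(\bar q)\Big]_\delta\le C\delta_\infty.\tag{14}
$$

*Step 3: the rest of the layer.* By (14), $[\Phi_n(u_n)]_\delta\le C$. So (12) and the product rule allow us to replace the denominator by $\kappa_0(\bar q,\bar k)$.

Sum over the heads and add the residual stream, using (11). Up to an error of at most $C\delta_\infty$ in $[\cdot]_\delta$, the sequence $z_n-\bar z$ equals

$$
\delta_n\operatorname{Re}\sum_sb_s\chi_s(n)\left[t_s+\frac1{\sigma_s}\sum_{\text{heads}}\frac{G_s(\bar q)}{\kappa_0(\bar q,\bar k)}\right].
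$$

Lemma A.6(b), applied to $F$ at $\bar z$, proves (11) at the next layer with $t_s^+$ as in (9). Applying it once more, to the final norm, proves the proposition. ∎

We now show that $T$ is generically injective. As in [9], analyticity reduces this to finding one example.

**Lemma A.8.** *Fix $\gamma$ and an architecture with $r\ge1$, $d\ge2r+5$ and $LH\ge2r+3$. The weights for which $T$ is not injective form a closed set of Lebesgue measure zero.*

*Proof.* The functions $\kappa_s$ are entire, and $\kappa_0>0$ on real arguments. The reference states and the Jacobians are real-analytic in the weights. By (9), so is $\det(T^\top T)$. A real-analytic function on Euclidean space that is not identically zero has a closed zero set of measure zero [8]. It suffices to find one choice of weights with $T$ injective.

*Choosing the queries.* Fix $k_*\in\mathbb R^{2m}$ with a nonzero component in every rotary plane. As $A$ has an integer left inverse, $g\mapsto R_gk_*$ is injective on $\mathbb T^r$. The span of the functions $g\mapsto e^{\langle q,R_gk_*\rangle}$, $q\in\mathbb R^{2m}$, is therefore an algebra that contains the constants and separates points. By Stone–Weierstrass, it is dense in the continuous real functions on $\mathbb T^r$.

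For $\zeta\in\mathbb R\times\mathbb C^{r+1}$, put

$$
f_\zeta(g)=\operatorname{Re}\sum_s\frac{b_s\zeta_s}{\sigma_s}e^{\mathrm i\langle\nu_s,g\rangle},\qquad
\Lambda_q(\zeta)=\int e^{\langle q,R_gk_*\rangle}f_\zeta(g)\,dg.
$$

The vectors $0,\pm\nu_1,\dots,\pm\nu_{r+1}$ are distinct, so $f_\zeta=0$ only if $\zeta=0$. By density, the functionals $\Lambda_q$ have trivial common kernel. We can thus choose $q_1,\dots,q_{2r+3}$ such that the $\Lambda_{q_i}$ form a basis of the dual space.

*Choosing the weights.* Embed the one as $\mathbf e_1$ and the comma as $\mathbf e_2$. Set all gains to $1$ and all MLPs to $0$. With $a=(1/d+\epsilon_0)^{-1/2}$, we have $\mathrm{norm}(\mathbf e_i)=a\mathbf e_i$, and $J_{\mathrm{norm}}(\mathbf e_1)$ is multiplication by $a$ on $\mathbf e_1^\perp$.

Select any $2r+3$ of the $LH$ heads. In the $i$-th selected head, set

$$
W_Q=a^{-1}q_i\mathbf e_1^\top,\qquad W_K=a^{-1}k_*\mathbf e_2^\top,\qquad W_OW_V=a^{-1}\mathbf e_{i+2}\mathbf e_2^\top.
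$$

Set $W_O=0$ in the other heads.

Every head has $\bar w=0$, so $\bar v=\mathbf e_1$ and $\tilde v=\mathbf e_2$ at all layers. In the $i$-th selected head, $\bar q=q_i$, $\bar k=0$, $\tilde k=k_*$ and $\tilde w=\mathbf e_{i+2}$. In particular, $\kappa_0(\bar q,\bar k)=1$.

The Jacobian $J_w(\bar v)$ annihilates the span of $\mathbf e_3,\dots,\mathbf e_d$. By induction in (9), every $t_s$ lies in this span, and

$$
t_s^{(L)}=\frac1{\sigma_s}\sum_i\kappa_s(q_i,k_*)\,\mathbf e_{i+2}.
$$

Hence $T\zeta=a\sum_i\Lambda_{q_i}(\zeta)\,\mathbf e_{i+2}$, which is injective. ∎

**Theorem A.9 (Resonant commas are optimal).** *Fix frequencies and $\gamma\in(0,1]$ satisfying (3), and fix $\delta\in(0,1/4]$. With probability one, (2) defines a template of budget $\gamma$ with the following property.*

*Consider any Transformer with these frequencies whose map $T$ is injective. If $\gamma=1$, assume also that $\delta<\delta_*$, where $\delta_*>0$ depends only on the model. Then there are $c>0$ and $n_0$ such that*

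$$
\|y_{n'}-y_n\|\ge c\,\delta n^{\gamma-1}D(n,n')\tag{15}
$$

*for all positions of ones with $n_0\le n<n'\le2n$. Consequently, $\mathrm{gap}(N)=\Theta(N^{\gamma-1}\rho(N))$. If $\gamma<1$, then for every $N$, the representations of all ones in $[n_0,N]$ are pairwise at least $c\,\delta N^{\gamma-1}\rho(N)$ apart.*

*When $d\ge2r+5$ and $LH\ge2r+3$, the map $T$ is injective for almost all weights.*

*Proof.* We showed in the proof of Proposition A.7 that the first $n$ tokens contain $O(n^\gamma)$ commas. By (6) and $p_j\le1/2$, the interval $[N,2N]$ contains at least $N/2-o(N)$ ones. So the sequence is a template of budget $\gamma$.

*The clock separates windows.* Put $S=\max_s|\chi_s(n')-\chi_s(n)|$. We use the inequality $|t|\le\frac\pi2|e^{\mathrm it}-1|$ for $|t|\le\pi$. The modes $1,\dots,r$ give

$$
|(n'-n)\vartheta|\le\tfrac\pi2S.
$$

Since $n^{\mathrm i}=\chi_{r+1}(n)\overline{\chi_1(n)}^{\,2}$, we have $|(n')^{\mathrm i}-n^{\mathrm i}|\le3S$. As $1<n'/n\le2$, it follows that

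$$
\frac{n'-n}n\le2\log\frac{n'}n\le3\pi S.
$$

Thus $D\le4\pi S$. Each $\chi_s$ has modulus one, so

$$
|\delta_{n'}\chi_s(n')-\delta_n\chi_s(n)|^2=(\delta_n-\delta_{n'})^2+\delta_n\delta_{n'}|\chi_s(n')-\chi_s(n)|^2.
$$

With $\delta_{n'}\ge\delta_n/2$, this gives $\|\delta_{n'}\chi(n')-\delta_n\chi(n)\|\ge\delta_nD/18$.

*The model preserves the separation.* Let $\tau>0$ be the least singular value of $T$, and let $C$ be the constant in Proposition A.7. For windows whose endpoints are ones,

$$
\|y_{n'}-y_n\|\ge\Big(\frac\tau{18}-C\delta_\infty-o(1)\Big)\delta_nD.
$$

If $\gamma<1$, then $\delta_\infty=0$. If $\gamma=1$, take $\delta_*=\tau/(36C)$, which is legitimate because neither $\tau$ nor $C$ depends on $\delta$. In both cases we obtain (15).

*The gap.* Any pair $n<n'$ in $[N,2N]$ is a window with $\delta_n\ge\delta_N/2$ and $D\ge\rho(2N)\ge\rho(N)/2$. So (15) gives the lower bound on $\mathrm{gap}(N)$, and Theorem A.3 gives the upper bound.

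*All large counts.* Let $\gamma<1$, and take ones at $n_0\le n<n'\le N$. If $n'\le2n$, use (15) with $\delta_n\ge\delta_N$ and $D\ge\rho(N)$. If $n'>2n$, the mode $s=0$ gives

$$
\|\delta_{n'}\chi(n')-\delta_n\chi(n)\|\ge(1-2^{\gamma-1})\delta_n,
$$

while the remainders in Proposition A.7 at $n$ and $n'$ are both $o(\delta_n)$. After enlarging $n_0$, we get $\|y_{n'}-y_n\|\ge c\delta_n\ge c\delta_N$. This suffices because $\rho$ is bounded.

The last assertion is Lemma A.8. ∎

### A.3 Counting

We use Perron's theorem [11, Chapter II]. If $\beta$ is a real algebraic number of degree $r\ge2$, there is $c>0$ such that

$$
\max_{1\le i<r}|a_0\beta^i-a_i|\ge c\,a_0^{-1/(r-1)}
$$

for all integers $a_0\ge1$ and $a_1,\dots,a_{r-1}$. The computation of the rank below also appears in [7].

**Lemma A.10.** *(a) For $r\ge1$ and almost every $\vartheta\in\mathbb T^r$, we have $\rho(N)=N^{-1/(r+1)+o(1)}$.*

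*(b) Let $B\ge2$ be an integer, $\beta=B^{-1/m}$, and $\theta_i=\beta^{i-1}$ for $1\le i\le m$. These frequencies generate a torsion-free subgroup of $\mathbb T$ of rank $r=[\mathbb Q(\beta):\mathbb Q]$. If $r\ge2$, then*

$$
cN^{-1/r}\le\rho(N)\le CN^{-1/(r+1)},
$$

*and (3) holds for every $\gamma\in(1/r,1]$.*

*Proof.* The upper bounds are (1). For the lower bounds, suppose that $|h\vartheta|\ge ch^{-1/s}$ for some $s>0$ and all $h\ge1$. Treating $h\le N^{s/(s+1)}$ and $h>N^{s/(s+1)}$ separately gives

$$
\rho(N)\ge cN^{-1/(s+1)}.\tag{16}
$$

(a) Let $0<s<r$. The set of $\vartheta$ with $|h\vartheta|<h^{-1/s}$ has measure $O(h^{-r/s})$, which is summable in $h$. By Borel–Cantelli, (16) holds for almost every $\vartheta$. Let $s$ tend to $r$ along a sequence.

(b) The numbers $1,\beta,\dots,\beta^{m-1}$ span $\mathbb Q(\beta)$ over $\mathbb Q$, so they generate a free subgroup of $\mathbb R$ of rank $r$. Since $\pi$ is transcendental, this subgroup meets $2\pi\mathbb Z$ only in $0$. It therefore embeds in $\mathbb T$.

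Given $h\ge1$, write $h\beta^i=2\pi a_i+\varepsilon_i$ with $a_i\in\mathbb Z$ and $|\varepsilon_i|\le\pi$, for $0\le i<r$. Put $\varepsilon=\max_i|\varepsilon_i|$. Since $\theta=A\vartheta$, we have $\varepsilon\le C|h\vartheta|$. If $\varepsilon<1$, then $1\le a_0\le h$ and

$$
|a_0\beta^i-a_i|=\frac{|\varepsilon_i-\varepsilon_0\beta^i|}{2\pi}\le\frac\varepsilon\pi.
$$

Perron's theorem gives $\varepsilon\ge ch^{-1/(r-1)}$. The same bound is trivial if $\varepsilon\ge1$. Hence (16) holds with $s=r-1$, which is the claimed lower bound. Condition (3) follows for $\gamma>1/r$. ∎
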